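# Generalization Analysis for Contrastive Representation Learning with Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for contrastive learning are now nearly independent of the number $k$ of negative examples, but they still grow polynomially with the number $d$ of learned features. These bounds measure a representation in a fixed basis, whereas a contrastive loss does not change when the representation is rotated. We show that this invariance allows the complexities of the individual features to be added in $\ell_2$ rather than in $\ell_1$. Up to logarithmic factors, this holds for every class of representations. It removes the factor $\sqrt d$ from existing bounds for deep networks and the factor $d$ from the fast rates. When the features share a backbone and the last layer is linear, we prove a vector-contraction inequality for rotation-invariant functions that has no logarithm, does not involve $d$, and holds on every sample. Lower bounds show that the $\ell_2$ sum is the right quantity, and that the sharper inequality fails for uncoupled features.

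## 1 Introduction

Contrastive representation learning (CRL) fits a map $f:\mathcal X\to\mathbb R^d$ by minimizing

$$\mathbb E\,\ell\Big(\big\{f(x)^\top\big(f(x^+)-f(x_i^-)\big)\big\}_{i=1}^k\Big),$$

where $(x,x^+)$ is a similar pair and $x_1^-,\dots,x_k^-$ are negative examples. In practice both $k$ and $d$ are large.

Lei, Yang, Ying and Zhou (2023) reduced the dependence on $k$ in the bounds of Arora et al. (2019) from linear to logarithmic. For networks with bounded Frobenius norms and $n$ training tuples, their bound is $\widetilde O(\sqrt{d/n})$. The factor $\sqrt d$ enters through their Lemma 4.3, an application of the vector-contraction inequality of Maurer (2016). In their Remark 4.4 they expect that keeping the features coupled inside one supremum makes $d$ features only $\sqrt d$ times as costly as one, against the factor $d$ of HaoChen et al. (2021).

That lemma uses only the Lipschitz continuity of the inner product. However, the loss is also the same for $f$ and $Of$ whenever $O$ is orthogonal. This suggests the following question.

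*How much does rotation invariance reduce the statistical cost of $d$ features, and which part of the saving requires the features to be coupled?*

| Setting | Previous | Ours |
|---|---|---|
| Arbitrary features with complexities $\mathfrak r_1,\dots,\mathfrak r_d$ | $\sum_t\mathfrak r_t/\sqrt n$ (from Lei et al.) | $(\sum_t\mathfrak r_t^2)^{1/2}/\sqrt n$ |
| Networks with bounded Frobenius norms | $\sqrt{d/n}$ (Lei et al.) | $1/\sqrt n$ |
| The same, low noise | $d/n$ (Lei et al.) | $1/n$ |
| Last-layer term in spectral bounds (rows $u_t$) | $\sum_t\Vert u_t\Vert_2$ (Hieu et al.) | $(\sum_t\Vert u_t\Vert_2^2)^{1/2}$ |

Table 1: Dependence on the features. Logarithms and factors common to both columns are omitted.

We make three contributions.

1. For arbitrary features, we bound the generalization error by the $\ell_2$ sum of their worst-case Rademacher complexities. Hence the factor $\sqrt d$ expected by Lei et al. is valid up to logarithms without any coupling, although their coupled complexity can be $d$ times that of one feature.

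2. For features coupled by a linear layer, we prove a contraction inequality for rotation-invariant Lipschitz functions of $m$ embeddings. Its right-hand side is the empirical complexity of a single feature. For Gaussian multipliers its constant is of order $\sqrt m$, which is optimal.

3. We give lower bounds, and apply the results to linear features, deep networks and downstream classification.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

The closest work is Lei et al. (2023), whose passage from $n$ tuples to $nk$ triples we reuse. Hieu et al. (2025) obtained spectrally normalized bounds for deep CRL, in which the last layer is measured by the sum of the norms of its rows. The same norm appears in Hieu and Ledent (2026). Li et al. (2026) and Whiteley (2026) refined the dependence on $k$ for parametric classes.

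Foster and Rakhlin (2019) proved a contraction inequality with a factor $\sqrt d$ for $\ell_\infty$-Lipschitz functions of $d$ outputs. The $\ell_\infty$-Lipschitz constant of the inner product is itself of order $\sqrt d$, so this again gives $d$. Kozdoba and Mannor (2021) gave dimension-free bounds for neural metric learning under sparsity or bounded-amplification conditions.

For free embeddings of a finite set, the dimension can already be removed. Srebro and Shraibman (2005) did so using Grothendieck's inequality. Arvanitakis et al. (2026), improving Alon et al. (2024), determined the VC dimension of triplets with a margin by projecting onto a random line. Theorem 4.6 also rests on a Gaussian projection, but treats arbitrary backbones and all invariant Lipschitz functions. Gaussian matrices are used to transfer bi-Lipschitz embeddings of orthogonal quotients in Anderson (2026).

Our covering argument combines three known ideas. These are the multiscale form of Maurey's empirical method (Carl et al., 1999), the median of means, and the self-bounding property of the square that underlies optimistic rates (Srebro et al., 2010).

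## 3 Problem Formulation

We use the model of Arora et al. (2019). A latent class $c\sim\rho$ is drawn, and $x,x^+$ are drawn independently from a distribution $\mathcal D_c$. The $k$ negative examples are independent draws from $\mathbb E_{c\sim\rho}\mathcal D_c$. The dataset $S$ consists of $n$ independent tuples $(x_j,x_j^+,x_{j1}^-,\dots,x_{jk}^-)$. Our upper bounds use only that the tuples are i.i.d. Let $S_{\mathcal H}$ be the list of the $nk$ triples $(x_j,x_j^+,x_{ji}^-)$, and let $P$ be the set of points occurring in $S$.

**Definition 3.1 (Invariant score).** A function $\phi:\mathbb R^{d\times m}\to\mathbb R$ is *invariant* if $\phi(OF)=\phi(F)$ for every orthogonal $O\in\mathbb R^{d\times d}$. It is *$\beta$-Lipschitz* if $|\phi(F)-\phi(F')|\le\beta\|F-F'\|_F$. A *score* is an invariant $\beta$-Lipschitz function with $m=3$.

Let $\mathcal P_R$ be the projection onto the Euclidean ball of radius $R$. The *standard score* is

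$$\phi(y,y^+,y^-)=\mathcal P_R(y)^\top\big(\mathcal P_R(y^+)-\mathcal P_R(y^-)\big).$$

It has $\beta=\sqrt6R$, because $\mathcal P_R$ is nonexpansive and the gradient of $y^\top(y^+-y^-)$ has squared norm at most $6R^2$ when all three vectors lie in the ball. Inside the ball it is the score of Lei et al. Outside the ball it is a difference of cosine similarities at temperature $R^{-2}$. The triplet score $\|y-y^-\|_2-\|y-y^+\|_2$ is another example.

For $f$ in a class $\mathcal F$, put

$$h_f(x,x^+,x^-)=\phi\big(f(x),f(x^+),f(x^-)\big),\qquad g_f=\ell\big(\{h_f(x,x^+,x_i^-)\}_{i=1}^k\big).$$

Let $\mathcal H=\{h_f\}$ and $\mathcal G=\{g_f\}$, and assume $0\le g_f\le B$. The population and empirical means of $g_f$ are $L_{un}(f)$ and $\hat L_{un}(f)$.

**Definition 3.2 (Loss functions).** The loss $\ell$ is *$G$-Lipschitz* if $|\ell(a)-\ell(a')|\le G\|a-a'\|_\infty$. It is *$G_s$-self-bounding* if this holds with $G_s\max\{\ell(a),\ell(a')\}^{1/2}$ in place of $G$.

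The hinge loss $(1-\min_ia_i)_+$ and the logistic loss $\log(1+\sum_ie^{-a_i})$ are $1$-Lipschitz. The logistic loss is also $2$-self-bounding (Reeve and Kabán, 2020).

Throughout, $C$ and $c$ denote positive absolute constants, $\kappa=\log(2nk)$, and the $\epsilon_j$ are independent Rademacher variables. For a sample $S=(z_1,\dots,z_n)$ we write $\mathfrak R_S(\mathcal G)=\frac1n\mathbb E\sup_{g\in\mathcal G}\sum_j\epsilon_jg(z_j)$. We write $\mathcal N_\infty(\varepsilon,\mathcal B,P)$ for the least number of balls of radius $\varepsilon$ in the supremum norm on $P$, with arbitrary centers, that cover $\mathcal B$.

## 4 Generalization Error Bounds

### 4.1 Arbitrary Features

**Definition 4.1.** For a class $\mathcal B$ of real functions on $\mathcal X$ and $N=3nk$, let

$$\mathfrak r(\mathcal B)=\sup_{x_1,\dots,x_N\in\mathcal X}\frac1{\sqrt N}\,\mathbb E\sup_{b\in\mathcal B}\Big|\sum_{j=1}^N\epsilon_jb(x_j)\Big|,$$

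$$\mathcal B[\Lambda]=\big\{(\lambda_1b_1,\dots,\lambda_db_d):\ b_t\in\mathcal B,\ \|\lambda\|_2\le\Lambda\big\}.$$

The normalization makes $\mathfrak r(\mathcal B)$ bounded in $n$ and $k$ for the usual classes. The features of a member of $\mathcal B[\Lambda]$ need not be related to one another.

**Theorem 4.2 (Complexity bound).** Let $\phi$ be a score and $\mathcal F\subseteq\mathcal B[\Lambda]$. For every integer $0\le J\le\log_2(2n)$,

$$\log\mathcal N_\infty\big(C\beta\Lambda\mathfrak r(\mathcal B)\kappa^22^{-J},\ \mathcal H,\ S_{\mathcal H}\big)\le C\kappa^24^J .$$

The proof, in Appendix B, never approximates $f$ itself. It recovers the lengths of linear combinations of embeddings from a random sample of the features, of which many are stored coarsely and a few accurately. These lengths determine an invariant score.

**Theorem 4.3 (Generalization bound).** Let $\phi$ be a score, $\mathcal F\subseteq\mathcal B[\Lambda]$ and $\delta\in(0,1)$. Put $\mathfrak D=\beta\Lambda\mathfrak r(\mathcal B)\kappa^4$.

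(a) If $\ell$ is $G$-Lipschitz, then $\mathfrak R_S(\mathcal G)\le CG\mathfrak D/\sqrt n$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$L_{un}(f)\le\hat L_{un}(f)+\frac{CG\mathfrak D}{\sqrt n}+3B\sqrt{\frac{\log(2/\delta)}{2n}}.$$

(b) If $\ell$ is $G_s$-self-bounding and $n\ge3$, then with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$L_{un}(f)\le\hat L_{un}(f)+C\Delta+C\sqrt{\hat L_{un}(f)\Delta},\qquad\Delta=\frac{G_s^2\mathfrak D^2+B\big(\log(1/\delta)+\log\log n\big)}n .$$

**Corollary 4.4 (Arbitrary class).** Let $\mathcal F$ be any class of maps into $\mathbb R^d$, and let $\mathcal F_t=\{f_t:f\in\mathcal F\}$. Then Theorem 4.3 holds with

$$\mathfrak D=\beta\kappa^4\big(1+2\sqrt{\log d}\big)\Big(\sum_{t=1}^d\mathfrak r(\mathcal F_t)^2\Big)^{1/2}.$$

**Remark 4.5.** Lemma 4.3 of Lei et al. bounds the complexity of $\mathcal H$ by a coupled average of the form $\mathbb E\sup_f\sum_{j,t}\epsilon_{j,t}f_t(x_j)$. For a product class this equals the *sum* of the $d$ single-feature averages. The constant maps with values in $\{\pm R/\sqrt d\}^d$ form such a class and satisfy $\|f\|_2\le R$. So the $O(\sqrt d)$ relation expected in their Remark 4.4 can fail. Corollary 4.4 shows that its intended consequence nevertheless holds for every class, with worst-case complexities and up to logarithms.

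### 4.2 Features Coupled by a Linear Layer

Let $\mathcal V$ be a pointwise bounded class of backbones $v:\mathcal X\to\mathbb R^{d'}$, and let

$$\mathcal F^{(d)}=\big\{x\mapsto Uv(x):\ U\in\mathbb R^{d\times d'},\ \|U\|_F\le\Lambda,\ v\in\mathcal V\big\}.$$

Thus $\mathcal F^{(1)}$ is the same architecture with a single output.

**Theorem 4.6 (Invariant vector contraction).** Let $\phi_1,\dots,\phi_n:\mathbb R^{d\times m}\to\mathbb R$ be invariant and $\beta$-Lipschitz. For any points $x_{ji}\in\mathcal X$,

$$\mathbb E\sup_{f\in\mathcal F^{(d)}}\sum_{j=1}^n\xi_j\,\phi_j\big(f(x_{j1}),\dots,f(x_{jm})\big)\le K_m\beta\ \mathbb E\sup_{b\in\mathcal F^{(1)}}\sum_{j=1}^n\sum_{i=1}^m\xi_{ji}\,b(x_{ji}).$$

Here $K_m=12\sqrt{m+1}$ if the $\xi$'s are independent standard Gaussian variables, and $K_m=24m\sqrt{m+1}$ if they are independent Rademacher variables.

For $m=1$ the idea is the identity $\|y\|_2=\sqrt{\pi/2}\,\mathbb E|\gamma^\top y|$, where $\gamma$ is a standard Gaussian vector. For general $m$, Appendix C shows that the *mean* square root of the Gram matrix of a Gaussian sketch with $9(m+1)$ rows determines the $m$ vectors up to rotation, in a Lipschitz way. The sketch therefore causes no approximation error.

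**Remark 4.7.** With $m=3$ and the standard score, Theorem 4.6 is Lemma 4.3 of Lei et al. with a single feature on the right-hand side. It can replace that lemma in the proofs of their Theorems 4.6, 4.9 and 4.12. For $\mathcal F\subseteq\mathcal F^{(d)}$, their complexities $\mathfrak A$ and $\mathfrak C$ may then be replaced by $102$ times the values for $\mathcal F^{(1)}$. We have not optimized this constant.

### 4.3 Lower Bounds

The next two propositions are proved in Appendix D. The first shows that the $\ell_2$ sum is the right quantity, however the complexity is divided among the features.

**Proposition 4.8.** Let $\ell$ be the hinge or logistic loss with the standard score. Let $\lambda_t=R\sqrt{2N_t}$, where $N_1,\dots,N_d$ are nonnegative integers, not all zero. Let $\mathcal F=\{x\mapsto(u_t^\top x)_{t\le d}:\|u_t\|_2\le\lambda_t\}$. There is a latent class model on the unit vectors of a Euclidean space such that, for all $n$ and $k$,

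$$\mathbb E\sup_{f\in\mathcal F}\big(L_{un}(f)-\hat L_{un}(f)\big)\ge\frac1{32}\min\Big\{R^2,\ \frac{R\|\lambda\|_2}{\sqrt n}\Big\}.$$

Linear functionals of norm at most $1$ have $\mathfrak r\le1$ on unit vectors. So for $n\ge\|\lambda\|_2^2/R^2$ this matches the complexity bound of Theorem 4.3(a) up to the factor $C\kappa^4$.

**Proposition 4.9.** If $d\ge m\ge2$, any constant $K_m$ valid in Theorem 4.6 is at least $c\sqrt m$.

**Remark 4.10 (What coupling buys).** Theorem 4.6 uses the empirical complexity and has no logarithm. Both properties fail for the uncoupled class $\mathcal B^d\subseteq\mathcal B[\sqrt d]$, already for $m=1$.

First, take $n=d$ distinct points, and let $\mathcal B$ consist of $0$ and the signed indicators of single points. Then $\mathbb E\sup_b\sum_j\epsilon_jb(x_j)=1$, while $\mathbb E\sup_f\sum_j\epsilon_j\|f(x_j)\|_2\ge d/2$.

Second, let $\mathcal B$ be the indicators of halfspaces in $\mathbb R^4$, so that $\mathfrak r(\mathcal B)\le C$. The functions $\min\{\|f\|_2,1\}$ are the indicators of unions of $d$ halfspaces, and these shatter a set of $n\ge cd\log d$ points (Csikós et al., 2019). Their Rademacher complexity on that set is $1/2$, while $\sqrt d\,\mathfrak r(\mathcal B)/\sqrt n=O(1/\sqrt{\log d})$.

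## 5 Applications

In this section $\phi$ is the standard score, $\ell$ is the logistic loss and $\|x\|_2\le B_x$. The notation $\widetilde O$ hides powers of $\kappa$ and does not involve $d$.

### 5.1 Linear Features

For $f(x)=Ux$, take $\mathcal B=\{x\mapsto w^\top x:\|w\|_2\le1\}$, which has $\mathfrak r(\mathcal B)\le B_x$. Suppose that the vector of row norms of $U$, or its vector of singular values, has $\ell_p$ norm at most $\Lambda$. Then $\|U\|_F\le\Lambda d^{(1/2-1/p)_+}$, and Theorem 4.3 gives

$$\mathfrak R_S(\mathcal G)=\widetilde O\big(R\Lambda B_x\,d^{(1/2-1/p)_+}/\sqrt n\big).$$

For row norms, Corollary 5.4 of Lei et al. has $d^{1-1/p}$ in place of $d^{(1/2-1/p)_+}$, up to a logarithm.

### 5.2 Nonlinear Features

Let $\sigma$ be a positive-homogeneous $1$-Lipschitz activation, applied coordinatewise.

**Corollary 5.1.** Let $\mathcal V=\{x\mapsto\sigma(V_L\cdots\sigma(V_1x)):\|V_l\|_F\le B_l\}$. Let $\mathcal F$ consist of the maps $Uv$, or of the maps $\sigma(Uv)$, with $v\in\mathcal V$ and $\|U\|_F\le\Lambda$. Then both parts of Theorem 4.3 hold with

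$$\mathfrak D=\widetilde O\Big(R\Lambda B_x\sqrt L\prod_{l\le L}B_l\Big).$$

*Proof.* Take $\lambda_t=\|u_t\|_2$. Let $\mathcal B$ consist of the functions $w^\top v$, or $\pm\sigma(w^\top v)$, with $\|w\|_2\le1$. These are scalar networks of depth at most $L+2$, so $\mathfrak r(\mathcal B)\le CB_x\sqrt{L+2}\prod_lB_l$ by Golowich et al. (2018, Theorem 1). ∎

**Remark 5.2.** Corollary 5.7 of Lei et al. has $\sqrt{dL}$ in place of $\sqrt L$. Our bound remains valid if each feature has its own backbone. For the unprojected inner product, convexity also gives a bound free of $d$, since $f(x)^\top f(x')=\sum_t\lambda_t^2b_t(x)b_t(x')$. That argument cannot use $R$, and it pays the *square* of $\Lambda B_x\prod_lB_l$.

Theorem 4.2 can also be combined with layerwise covering arguments.

**Proposition 5.3.** Suppose that $\|v(x)\|_2\le B_v$ for all $v\in\mathcal V$ and $x\in\mathcal X$. Suppose also that, for each integer $1\le J\le\log_2(2n)$, some $\exp(4^J)$ or fewer members of $\mathcal V$ approximate every member within $2^{-J}A_v$ in the norm $\max_{x\in P}\|\cdot\|_2$. For $\mathcal F=\{\sigma(Uv):v\in\mathcal V,\ \|U\|_{\rm op}\le s,\ \|U\|_F\le\Lambda\}$,

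$$\mathfrak R_S(\mathcal G)=\widetilde O\big(R\,(sA_v+\Lambda B_v)/\sqrt n\big).$$

The proof is in Appendix B. Theorem 2 of Hieu et al. (2025) has the same shape, with $A_v$ the spectral complexity of the earlier layers. When the last reference matrix is zero, their bound has $\sum_t\|u_t\|_2$ in place of $\|U\|_F$, which is larger by a factor of up to $\sqrt d$.

### 5.3 Generalization for Downstream Classification

Arora et al. (2019) bound a weighted average of the supervised losses of the mean classifier by $L_{un}$ (see Lemma 5.8 of Lei et al.). Our bounds on $L_{un}$ therefore pass unchanged to the mean classifier built on $\mathcal P_R\circ f$. In particular, the factor $\sqrt d$ can be removed from Corollary 5.11 of Lei et al.

## 6 Conclusion

Rotation invariance turns the sum of the complexities of the features into their $\ell_2$ sum, for every class of representations. Coupling through a linear layer is not needed for this saving. It removes the logarithms from the contraction step and allows empirical complexities in place of worst-case ones.

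We have not determined the exact logarithmic factor for uncoupled features. We also do not know whether $K_m=O(\sqrt m)$ holds for Rademacher multipliers.

## A Lemmas on Invariant Functions

For $F\in\mathbb R^{d\times m}$ write $|F|=(F^\top F)^{1/2}$. The first lemma is known; see, for example, Balan and Dock (2022).

**Lemma A.1.** (a) $\||F|-|F'|\|_F\le\sqrt2\|F-F'\|_F$.

(b) If $\phi$ is invariant and $\beta$-Lipschitz, then $|\phi(F)-\phi(F')|\le\beta\||F|-|F'|\|_F$.

*Proof.* Part (a) is the inequality of Araki and Yamagami (1981).

For (b), take polar decompositions $F=V|F|$ and $F'=V'|F'|$ with partial isometries $V,V'$. Then $|F||F'|=V^\top FF'^\top V'$, so the nuclear norm satisfies $\|FF'^\top\|_{S_1}\ge\operatorname{tr}(|F||F'|)$. Hence

$$\min_O\|OF-F'\|_F^2=\|F\|_F^2+\|F'\|_F^2-2\|FF'^\top\|_{S_1}\le\||F|-|F'|\|_F^2 .$$

Since $\phi(F)=\phi(OF)$, the claim follows. ∎

An inequality of the following kind is due to Goffin and Hoffman (1983).

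**Lemma A.2.** If $\big|\|Fw\|_2-\|F'w\|_2\big|\le\varepsilon$ for all unit $w\in\mathbb R^m$, then $\||F|-|F'|\|_F\le3m\varepsilon$.

*Proof.* Let $A=|F|$ and $A'=|F'|$, so that $\|Aw\|_2=\|Fw\|_2$ and $\|A'w\|_2=\|F'w\|_2$. Take unit vectors with $Au=au$ and $A'u'=a'u'$, and put

$$e=u^\top(A-A')u'=(a-a')u^\top u'.$$

With $Q(w)=\|Aw\|_2^2-\|A'w\|_2^2$, polarization gives $(a+a')e=\frac14\big(Q(u+u')-Q(u-u')\big)$.

Since $\|Au'\|_2\le a'+\varepsilon$ and $\|A'u\|_2\le a+\varepsilon$, we have $|Q(u\pm u')|\le2\varepsilon(a+a'+\varepsilon)\|u\pm u'\|_2$. Also $\|u+u'\|_2+\|u-u'\|_2\le2\sqrt2$. Therefore

$$(a+a')|e|\le\sqrt2\,\varepsilon(a+a'+\varepsilon).$$

If $a+a'>\varepsilon$, this gives $|e|\le3\varepsilon$. Otherwise $|e|\le|a-a'|\le\varepsilon$. Now sum $e^2$ over the $m^2$ pairs from two orthonormal eigenbases. ∎

## B Proofs of Theorems 4.2 and 4.3

We may assume that $\mathcal B$ is symmetric and contains $0$, since this does not change $\mathfrak r=\mathfrak r(\mathcal B)$. The first lemma is the standard argument of Srebro et al. (2010), also used by Lei et al.

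**Lemma B.1.** Every $b\in\mathcal B$ satisfies $|b|\le\sqrt2\,\mathfrak r$. For a sufficiently large absolute constant $C_0$ and $A=C_0\mathfrak r\kappa$,

$$\log\mathcal N_\infty(2^{-r}A,\mathcal B,P)\le4^r\qquad(1\le r\le\log_2(2n)).$$

*Proof.* Khintchine's inequality gives $\mathbb E|\sum_{j\le p}\epsilon_j|\ge\sqrt{p/2}$. The first claim follows by repeating one point $N$ times.

Suppose that $D\le|P|\le N$ points of $P$ are shattered with margin $\gamma$. Repeating each of them at least $\lfloor N/D\rfloor$ times gives $\mathfrak r\ge\gamma\sqrt D/2$. So the fat-shattering dimension on $P$ at margin $\gamma$ is at most $4\mathfrak r^2/\gamma^2$. The bound on covering numbers by this dimension (Anthony and Bartlett, 1999, Theorem 12.8) then yields

$$\log\mathcal N_\infty(\varepsilon,\mathcal B,P)\le C(\mathfrak r/\varepsilon)^2\log^2(4N\mathfrak r/\varepsilon)\qquad(0<\varepsilon\le2\mathfrak r).$$

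For $\varepsilon>2\mathfrak r$ the zero function is a cover. At $\varepsilon=2^{-r}A\ge\mathfrak r/(2n)$ the logarithm is at most $C\kappa$, which proves the second claim. ∎

The next lemma is the main step.

**Lemma B.2.** Let $\mathcal B\ni0$ be a class of functions on a set $Z$ of $M$ points, and let $J\ge1$. Suppose that $|b|\le A$ for all $b\in\mathcal B$, and that $\log\mathcal N_\infty(2^{-r}A,\mathcal B,Z)\le4^r$ for $1\le r\le J$. Then, for every $d$,

$$\log\mathcal N_\infty\big(20AJ2^{-J},\ \{\|f(\cdot)\|_2:f\in\mathcal B[1]\},\ Z\big)\le CJ4^J\log(2MJ).$$

*Proof.* Scale so that $A=1$. For $1\le r\le J$ fix a cover of radius $2^{-r}$ with at most $\exp(4^r)$ centers, and assign to each $b$ a center $\pi_rb$ within that radius. Put $a_0=0$ and $a_r=(|\pi_rb|-2^{-r})_+$. Pointwise on $Z$,

$$0\le a_r\le|b|\le a_r+2^{1-r}\qquad(0\le r\le J).$$

Hence the increments $D_r=a_r^2-a_{r-1}^2$ satisfy

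$$|D_r|\le2^{3-r}|b|,\qquad0\le b^2-\sum_{r=1}^JD_r\le2^{2-J}|b|.\tag{B.1}$$

Fix $f=(\lambda_tb_t)_t\in\mathcal B[1]$. Let $b$ be random, equal to $b_t$ with probability $\lambda_t^2$ and to $0$ with the remaining probability. Then $\mathbb Eb(z)^2=\|f(z)\|_2^2$, so (B.1) gives $\operatorname{Var}D_r(z)\le4^{3-r}\|f(z)\|_2^2$.

By Chebyshev's inequality, the average of $4^{J-r}$ independent copies of $D_r(z)$ is within $2^{4-J}\|f(z)\|_2$ of $\mathbb ED_r(z)$ with probability at least $3/4$. Let $\nu$ be the least odd integer exceeding $8\log(MJ)$. Let $\hat D_r$ be the pointwise median of $\nu$ independent such averages, with the same draws used at every $z$. By Hoeffding's inequality,

$$\mathbb P\big\{|\hat D_r(z)-\mathbb ED_r(z)|>2^{4-J}\|f(z)\|_2\big\}\le e^{-\nu/8}<\frac1{MJ}.$$

So some outcome of the draws is accurate for all $z$ and $r$. For this outcome, (B.1) and $\mathbb E|b(z)|\le\|f(z)\|_2$ show that $Q=(\sum_r\hat D_r)_+$ satisfies

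$$\big|Q(z)-\|f(z)\|_2^2\big|\le(16J+4)2^{-J}\|f(z)\|_2 .$$

If $f(z)=0$, then $Q(z)=0$. Otherwise divide by $\sqrt{Q(z)}+\|f(z)\|_2$. In both cases,

$$\big|\sqrt{Q(z)}-\|f(z)\|_2\big|\le20J2^{-J}.$$

It remains to count the possible functions $Q$. A draw at level $r$ enters only through the pair $(\pi_rb,\pi_{r-1}b)$, or through $\pi_1b$ if $r=1$. It therefore has at most $\exp(2\cdot4^r)$ possible values. As $f$ varies, the logarithm of the number of possible $Q$ is at most

$$\sum_{r=1}^J\nu\,4^{J-r}\cdot2\cdot4^r=2\nu J4^J .\qquad∎$$

**Proof of Theorem 4.2.** Replacing $\mathcal B$ by $\Lambda\mathcal B$, we may take $\Lambda=1$. Let $A$ be as in Lemma B.1, so that $\|f(x)\|_2\le A$. For $J=0$, the constant function $\phi(0)$ is a cover.

Let $J\ge1$. For a triple $z=(x,x^+,x^-)$ write $F_z=(f(x),f(x^+),f(x^-))$. Let $\mathcal W$ be a $2^{-J}$-net of the unit sphere of $\mathbb R^3$ with at most $27\cdot8^J$ points. On $Z=S_{\mathcal H}\times\mathcal W$ define

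$$\tilde b(z,w)=w_1b(x)+w_2b(x^+)+w_3b(x^-).$$

Since $\|w\|_1\le\sqrt3$, the class $\{\tilde b\}$ satisfies the hypotheses of Lemma B.2 with $\sqrt3A$ in place of $A$. Moreover $F_zw=(\lambda_t\tilde b_t(z,w))_t$, and both $J$ and $\log(2|Z|J)$ are at most $C\kappa$.

The lemma thus partitions $\mathcal F$ into at most $\exp(C\kappa^24^J)$ cells such that any $f,f'$ in one cell satisfy

$$\big|\|F_zw\|_2-\|F'_zw\|_2\big|\le40\sqrt3AJ2^{-J}\qquad((z,w)\in Z).$$

The operator norms of $F_z$ and $F'_z$ are at most $\sqrt3A$. So the inequality extends to all unit $w$ with $42$ in place of $40$. Lemmas A.2 and A.1(b) give $|h_f(z)-h_{f'}(z)|\le C\beta AJ2^{-J}$. One representative from each cell forms the required cover. ∎

**Proof of Theorem 4.3.** Let $\varepsilon_J$ be the radius in Theorem 4.2, and let $J_*=\lfloor\log_2(2n)\rfloor$. Consider a subclass $\mathcal F'\subseteq\mathcal F$ on which

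$$\|g_f-g_{f'}\|_{L_2(S)}\le G'\max_{S_{\mathcal H}}|h_f-h_{f'}|,\tag{B.2}$$

where $L_2(S)$ refers to the empirical measure. Choosing one member of $\mathcal F'$ in each ball that meets it gives a $2G'\varepsilon_J$-cover of $\{g_f:f\in\mathcal F'\}$ in $L_2(S)$. At $J=0$ this cover is a single function. Successive approximations differ by at most $6G'\varepsilon_J$, so chaining and Massart's finite class lemma give

$$\mathfrak R_S\big(\{g_f:f\in\mathcal F'\}\big)\le2G'\varepsilon_{J_*}+\sum_{J=1}^{J_*}6G'\varepsilon_J\sqrt{\frac{4C\kappa^24^J}n}\le\frac{CG'\mathfrak D}{\sqrt n}.\tag{B.3}$$

For (a), (B.2) holds on $\mathcal F$ with $G'=G$. The standard Rademacher bound (Lei et al., Lemma A.2) states that $L_{un}-\hat L_{un}\le2\mathfrak R_S(\mathcal G)+3B\sqrt{\log(2/\delta)/(2n)}$ uniformly, with probability at least $1-\delta$. This proves (a).

For (b), (B.2) holds on $\{f:\hat L_{un}(f)\le r\}$ with $G'=G_s\sqrt{2r}$. By (B.3), the complexity of this local class is at most $\sqrt{rr_*}$ for every sample and every $r>0$, where $r_*=CG_s^2\mathfrak D^2/n$. Under this condition, the local bound of Reeve and Kabán (2020), stated as Lemma C.1 in Lei et al., gives

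$$L_{un}\le\hat L_{un}+90(r_*+r_0)+4\sqrt{\hat L_{un}(r_*+r_0)},\qquad r_0=\frac{B(\log(1/\delta)+6\log\log n)}n,$$

uniformly, with probability at least $1-\delta$. ∎

**Proof of Corollary 4.4.** Features with $\mathfrak r(\mathcal F_t)=0$ vanish and may be ignored. Take $\lambda_t=\mathfrak r(\mathcal F_t)$, $\mathcal B_t=\mathcal F_t/\lambda_t$ and $\mathcal B=\bigcup_t\mathcal B_t$. Then $\mathcal F\subseteq\mathcal B[\|\lambda\|_2]$.

On any $N$ points, the variable $N^{-1/2}\sup_{b\in\mathcal B_t}|\sum_j\epsilon_jb(x_j)|$ has mean at most $1$. By Lemma B.1 it changes by at most $2\sqrt{2/N}$ when one sign is flipped, so it is sub-Gaussian with variance proxy $2$. The maximal inequality gives $\mathfrak r(\mathcal B)\le1+2\sqrt{\log d}$. ∎

**Proof of Proposition 5.3.** For $J\ge1$, replacing $v$ by its approximation changes each score by at most $\sqrt3\beta s2^{-J}A_v$. For a fixed $v$, the class $\{\sigma(w^\top v):\|w\|_2\le1\}$ has $\mathfrak r\le2B_v$ by the scalar contraction principle.

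Apply Theorem 4.2 to each approximating backbone and take the union of the covers. This gives a cover of $\mathcal H$ with radius $C\beta\kappa^2(sA_v+\Lambda B_v)2^{-J}$ and log-cardinality at most $C\kappa^24^J$. For $J=0$ a constant function suffices, since $\|f\|_2\le\Lambda B_v$. Now chain as in (B.3). ∎

## C Proof of Theorem 4.6

Let $q=9(m+1)$, and let $\Omega\in\mathbb R^{q\times d}$ have independent $N(0,1/q)$ entries. Define $\Theta(F)=\mathbb E|\Omega F|$ for $F\in\mathbb R^{d\times m}$.

**Lemma C.1.** $\||F|-|F'|\|_F\le2\|\Theta(F)-\Theta(F')\|_F$.

*Proof.* The rows of $\Omega F$ are independent $N(0,|F|^2/q)$ vectors. Therefore $\Theta(F)=\theta(|F|)$, where

$$\theta(A)=\mathbb E\,(AWA)^{1/2}$$

and $qW$ is a standard $m\times m$ Wishart matrix with $q$ degrees of freedom. We use the standard moments $\mathbb EW=I$ and $\mathbb EW^{-1}=\frac q{q-m-1}I=\frac98I$. It suffices to show that $A\mapsto\theta(A)-A$ is $\frac12$-Lipschitz on positive semidefinite matrices.

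*Step 1: the derivative.* Fix $A\succ0$ and a symmetric $H$. Let $T=(AWA)^{1/2}$, and let $\dot T$ be its derivative as $A$ moves in the direction $H$. Then

$$T\dot T+\dot TT=HWA+AWH.$$

Put $X=A^{-1}T-I$, so that $WA=A^{-1}T^2=(X+I)T$. Substituting gives

$$T(\dot T-H)+(\dot T-H)T=(HX)T+T(HX)^\top .$$

In an orthonormal eigenbasis of $T$, the $(i,j)$ entry of $\dot T-H$ is thus a convex combination of $(HX)_{ij}$ and $(HX)_{ji}$. Hence

$$\|\dot T-H\|_F^2\le2\|HX\|_F^2 .\tag{C.1}$$

*Step 2: the second moment of $X$.* We have

$$AX+XT=(W-I)A=YT,\qquad\text{where }Y=(W-I)AT^{-1}.$$

If $u$ is a unit eigenvector of $A$ with eigenvalue $a>0$, then $u^\top X=u^\top YT(aI+T)^{-1}$. Thus $\|X^\top u\|_2\le\|Y^\top u\|_2$.

Since $AT^{-2}A=W^{-1}$, we have $YY^\top=W-2I+W^{-1}$, which has mean $I/8$. So the matrix $\Sigma=\mathbb EXX^\top$ is finite and satisfies $u^\top\Sigma u\le1/8$.

The reflection $O=I-2uu^\top$ commutes with $A$. Replacing $W$ by $OWO$ preserves its law and replaces $X$ by $OXO$. Hence $\Sigma$ commutes with $O$, and $u$ is an eigenvector of $\Sigma$. Applying this to an eigenbasis of $A$ gives $\Sigma\preceq I/8$.

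*Step 3: integration.* By (C.1),

$$\mathbb E\|\dot T-H\|_F^2\le2\operatorname{tr}(H\Sigma H)\le\tfrac14\|H\|_F^2.$$

Integrating along the segment between two positive definite matrices $A$ and $A'$ gives

$$\|\theta(A')-\theta(A)-(A'-A)\|_F\le\tfrac12\|A'-A\|_F .$$

The map $\theta$ is continuous by Lemma A.1(a), so this extends to semidefinite matrices. ∎

**Lemma C.2.** Let $a_j$ and $b_j$ be bounded maps from a set $\mathcal T$ to $\mathbb R^p$ and $\mathbb R^{p'}$, with $\|a_j(t)-a_j(t')\|_2\le\alpha\|b_j(t)-b_j(t')\|_2$. Then

$$\mathbb E\sup_t\sum_j\langle\xi_j,a_j(t)\rangle\le c_p\,\alpha\,\mathbb E\sup_t\sum_j\langle\xi'_j,b_j(t)\rangle .$$

Here $c_p=1$ for independent standard Gaussian vectors, and $c_p=\sqrt{2p}$ for independent Rademacher vectors.

*Proof.* The Gaussian case is the Sudakov–Fernique inequality. The Rademacher case with $p=1$ is the inequality of Maurer (2016). For general $p$, replace $\xi_j$ by $\epsilon_j\xi_j$ and condition on the $\xi_j$. Then apply the case $p=1$ to $\langle\xi_j,a_j\rangle$, with constant $\alpha\sqrt p$. ∎

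**Proof of Theorem 4.6.** Write $F_j(f)=(f(x_{j1}),\dots,f(x_{jm}))$. Let $\Xi_1,\dots,\Xi_n$ be $m\times m$ matrices of independent multipliers. Lemmas A.1(b) and C.1 give

$$|\phi_j(F)-\phi_j(F')|\le2\beta\|\Theta(F)-\Theta(F')\|_F.$$

By Lemma C.2, the left-hand side of the theorem is at most

$$2c_1\beta\ \mathbb E\sup_{f\in\mathcal F^{(d)}}\sum_j\big\langle\Xi_j,\Theta(F_j(f))\big\rangle .\tag{C.2}$$

Let $Z=\sup_{f\in\mathcal F^{(q)}}\sum_j\langle\Xi_j,|F_j(f)|\rangle$. It is nonnegative because $0\in\mathcal F^{(q)}$. If $f=Uv\in\mathcal F^{(d)}$, then $\Omega f=(\Omega U)v$ is $\|\Omega U\|_F/\Lambda$ times a member of $\mathcal F^{(q)}$. The map $F\mapsto|F|$ is positively homogeneous, and $\mathbb E\|\Omega U\|_F^2=\|U\|_F^2\le\Lambda^2$. Hence

$$\sum_j\big\langle\Xi_j,\Theta(F_j(f))\big\rangle=\mathbb E_\Omega\sum_j\big\langle\Xi_j,|F_j(\Omega f)|\big\rangle\le Z\,\frac{\mathbb E\|\Omega U\|_F}\Lambda\le Z.\tag{C.3}$$

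For $t\le q$, put $Z_t=\sup_{v\in\mathcal V}\|\sum_{j,i}\xi_{tji}v(x_{ji})\|_2$. Lemmas A.1(a) and C.2, followed by the Cauchy–Schwarz and Jensen inequalities, give

$$\mathbb EZ\le\sqrt2\,c_{m^2}\,\mathbb E\sup_{f\in\mathcal F^{(q)}}\sum_{t,j,i}\xi_{tji}f_t(x_{ji})\le\sqrt2\,c_{m^2}\Lambda\,\big(q\,\mathbb EZ_1^2\big)^{1/2}.\tag{C.4}$$

The variable $Z_1$ is a seminorm of the multipliers. The Khintchine–Kahane inequality therefore gives $\mathbb EZ_1^2\le2(\mathbb EZ_1)^2$ (Latała and Oleszkiewicz, 1994); the Gaussian case follows by the central limit theorem.

Finally, $\Lambda\,\mathbb EZ_1$ is the expectation on the right-hand side of the theorem. Combining (C.2)–(C.4) proves the claim with $K_m=4\sqrt q\,c_1c_{m^2}$, which is the stated constant in both cases. ∎

## D Proofs of the Lower Bounds

**Proof of Proposition 4.8.** Take $D=\sum_tN_t$ equally likely classes, and orthonormal vectors $e_l,e'_l$ for $l\le D$. Class $l$ is uniform on $\{\pm e_l,\pm e'_l\}$. Assign $N_t$ classes to feature $t$, and let $w_l\in\mathbb R^d$ be the coordinate vector of the feature assigned to class $l$. For $s\in\{\pm1\}^D$, define a linear map by

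$$f_s(e_l)=Rw_l,\qquad f_s(e'_l)=s_lRw_l .$$

Then $f_s\in\mathcal F$, and $\|f_s\|_2=R$ on the support.

The law of $f_s(x^-)$ is symmetric and does not depend on $s$. Given a pair $(x,x^+)$ from class $l$, the variables $Y_i=f_s(x)^\top f_s(x_i^-)$ are thus i.i.d. and symmetric, with a law that depends only on $l$. The conditional mean of the loss is $\psi_l(f_s(x)^\top f_s(x^+))$, where

$$\psi_l(y)=\mathbb E\,\ell\big(\{y-Y_i\}_{i=1}^k\big).$$

Both losses are nonincreasing in $y$. On the event $Y_1\ge0$, which has probability at least $1/2$, their slope in $y$ is at most $-1/2$ for $y\le0$. Hence $\psi_l(\pm R^2)=\alpha_l\mp\gamma_l$ with $\gamma_l\ge R^2/8$.

Let $\tau_j$ be the product of the signs of $x_j$ and $x_j^+$. Call a pair from class $l$ *mixed* if it uses both $e_l$ and $e'_l$. Then $f_s(x_j)^\top f_s(x_j^+)$ equals $R^2\tau_js_l$ for a mixed pair and $R^2\tau_j$ otherwise. The $\tau_j$ are Rademacher variables independent of the classes and of which pairs are mixed. In particular, $L_{un}(f_s)=D^{-1}\sum_l\alpha_l$ for every $s$.

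Let $V_l$ be the sum of $\tau_j$ over the mixed pairs of class $l$. Integrating out the negative examples by Jensen's inequality gives

$$\mathbb E\sup_s\big(L_{un}(f_s)-\hat L_{un}(f_s)\big)\ge\frac1n\sum_l\gamma_l\,\mathbb E|V_l| .$$

With $\mu=n/(2D)$, we have $\mathbb EV_l^2=\mu$ and $\mathbb EV_l^4\le\mu+3\mu^2$. Hölder's inequality gives

$$\mathbb E|V_l|\ge\frac\mu{\sqrt{1+3\mu}}\ge\tfrac12\min\{\mu,\sqrt\mu\}.$$

The lower bound is therefore at least $\frac{R^2}{32}\min\{1,\sqrt{2D/n}\}$. Since $\|\lambda\|_2=R\sqrt{2D}$, the claim follows. ∎

**Proof of Proposition 4.9.** Let $n=\lfloor m^2/4\rfloor$. By the entropy estimate for the Grassmann manifold (Pajor, 1998), there are $2^n$ orthogonal projections $\Pi_s$ on $\mathbb R^m$, indexed by $s\in\{\pm1\}^n$, with pairwise Frobenius distances at least $c\sqrt m$.

Take $\Lambda=1$, the single backbone $v(x)=x$, and $x_{ji}=e_i\in\mathbb R^m$. Define

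$$\phi_j(F)=\frac1{\sqrt2}\min_{s:\,s_j=-1}\Big\||F|-\frac{\Pi_s}{\sqrt m}\Big\|_F .$$

These functions are invariant, and they are $1$-Lipschitz by Lemma A.1(a).

Let $U_s$ be $\Pi_s/\sqrt m$ padded with zero rows, so that $\|U_s\|_F\le1$. Then $\phi_j(U_s)=0$ if $s_j=-1$, and $\phi_j(U_s)\ge c/\sqrt2$ otherwise. Choosing $s_j=\operatorname{sign}\xi_j$ shows that the left-hand side in Theorem 4.6 is at least a constant multiple of $n$. The expectation on the right-hand side is $\mathbb E\|\sum_{j,i}\xi_{ji}e_i\|_2\le\sqrt{nm}$. Hence $K_m$ is at least a constant multiple of $\sqrt{n/m}$, which is of order $\sqrt m$. ∎
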